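# Distributed Optimization with One Jump per Update

Claude

*Autonomous unpublished manuscript*

A squared total variation regularizer turns a gradient step into a vector with a single jump, which is cheap to transmit. We ask how fast a smooth convex function can be minimized when every update of the shared model has this form and gradients are available only at that model. Greedy methods guarantee error $O(1/N)$ after $N$ updates. We prove that, for minimizers of bounded total variation, the optimal error is $N^{-2+o(1)}$. This is the exponent of Nesterov's method with dense updates. More generally, we take any dictionary of size $\exp(N^{o(1)})$ whose best $n$-term approximation error has order $n^{-\alpha}$ with $\alpha\le1$, and show that the optimal error after $N$ one-atom updates is $N^{-2\alpha+o(1)}$. Finding a solution therefore takes hardly more atoms than writing it down. The method also tolerates stochastic gradients. A lower bound shows that the approximation rate cannot always be reached when $\alpha>3/2$.

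Additional Key Words and Phrases: Distributed optimization, sparse updates, total variation, greedy approximation, convergence rate.

## 1 INTRODUCTION

Training a model usually means solving

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_a\,\ell(x;a),\tag{1}$$

where $a$ is a random instance. In a parameter server system the instances are stored at the workers, so every change of $x$ has to cross the network. Zhao et al. [28] proposed to make such changes compressible by construction. Their communication efficient regularizer (CER) computes an update from a gradient $g$ by

$$\Delta\in\operatorname*{argmin}_{\Delta\in\mathbb R^d}\ \langle g,\Delta\rangle+\frac1{2\eta}\|Q\Delta\|_1^2,\tag{2}$$

where $(Qx)^i=x^i-x^{i+1}$ and $x^{d+1}=0$. Their aim was to obtain piecewise constant updates without slowing convergence. We determine how far this aim can be met.

Problem (2) always has a solution with a single jump. It thus selects one vector from a fixed dictionary of *atoms* $\phi_1,\dots,\phi_D$. Two examples are useful to keep in mind.

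- **Step functions.** The atom $\phi_i$ is $d^{-1/2}$ times the indicator of $\{1,\dots,i\}$. This is the dictionary of (2).
- **Boosting.** The vector $x$ lists the predictions on $d$ instances, and the atoms are weak learners. Adding one atom at a time is forward stagewise fitting [7].

A *one-atom method* starts at $x_0=0$, repeats the following steps $N$ times, and outputs $x_N$.

1. The server may ask the workers for a stochastic gradient at the shared model $x_t$.
2. The server broadcasts an index $i_t$ and a scalar $c_t$.
3. Every machine sets $x_{t+1}=x_t+c_t\phi_{i_t}$.

Gradients are available only along this path. One cannot run a dense method first and sparsify its answer afterwards. Revising an earlier coefficient also costs an update, so even one momentum step is expensive. We count the updates of the shared model, and we do not compress the gradients returned by the workers.

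There is an obvious limit. Let $\Phi$ have the atoms as its columns, and let

$$\sigma_n=\max_{\|u\|_1\le1}\ \min_{\|v\|_0\le n}\|\Phi(u-v)\|_2\tag{3}$$

be the best $n$-term approximation error. Since $x_N$ contains at most $N$ atoms, its error on a quadratic can be of order $\sigma_N^2$ even if the minimizer is known in advance. We show that this limit is nearly attained for an unknown smooth convex function. Our contributions are the following.

- For every dictionary, we obtain error $(N^{-1}\max_{n\le N}n\sigma_n)^2+N^{-2}$, up to a factor that is $N^{o(1)}$ when $\ln D=N^{o(1)}$. This matches $\sigma_N^2$ whenever $\sigma_n\asymp n^{-\alpha}$ with $\alpha\le1$.
- For step functions, we obtain the optimal rate $N^{-2+o(1)}$, with an $o(1)$ term independent of $d$. Gradient noise adds the usual statistical term, up to the same factor.
- For every $\alpha>3/2$, we give a dictionary on which every randomized one-atom method is polynomially slower than $\sigma_N^2$.

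Section 2 reviews earlier work. Sections 3 and 4 describe the method and its sparsifiers. Section 5 states the upper and lower bounds, Section 6 discusses coding, and Section 7 concludes. The proofs follow the conclusion.

## 2 RELATED WORK

### 2.1 Methods to add one atom per step

Zhao et al. [28] combine (2) with a mirror step and state an $O(1/\sqrt T)$ bound whose constant grows polynomially with $d$. We use their update as a building block, but not their analysis.

Greedy expansions for convex minimization are studied in [27]. Their basic instance, matching pursuit, has worst-case squared error polynomially larger than $1/N$ [13]. The Frank–Wolfe method, which also rescales the iterate, has error $O(1/N)$ [11]. Siegel and Xu [24] prove faster rates for the orthogonal greedy algorithm on dictionaries of small metric entropy. That algorithm refits all coefficients, so $n$ atoms cost order $n^2$ updates. For step functions, its guarantee after $N$ updates is again $1/N$. We know of no earlier one-atom method that improves this exponent for general smooth convex objectives without dimension-dependent factors.

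### 2.2 Methods to accelerate greedy updates

Accelerated greedy coordinate descent, matching pursuit and boosting [17, 18, 25] evaluate gradients at combinations of several sequences. Consecutive query points then differ in many atoms. The parallel Frank–Wolfe method of [6] reduces the number of gradients, but still uses order $1/\varepsilon$ atoms for error $\varepsilon$. Garber [8, 9] considers acceleration with sparse updates and proves negative results for methods built on sparse proximal oracles. Our restriction concerns the path of the model and leaves the server's computation free.

### 2.3 Techniques used in the proofs

Each level of our method is a linear coupling [1] of inexact proximal steps, in the spirit of [16, 22]. Alternating acceleration with sparsification is reminiscent of recursive preconditioning [26]. The sparsifiers use stratified sampling [19] and rounding ideas from discrepancy theory [3, 15]. The lower bound combines Nemirovski's function [23], its use against local search [5], and a subspace penalty similar to that of [20]. The main new ingredient is Lemma 5, an invariant that survives both acceleration and sparsification and can therefore be nested.

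## 3 DISTRIBUTED OPTIMIZATION WITH NESTED SPARSE UPDATES

### 3.1 Notations

- The dictionary $\Phi\in\mathbb R^{d\times D}$ has $D\ge3$ columns, each of Euclidean norm at most $1$.
- The $i$-th entry of $u$ is $u^i$, its number of nonzero entries is $\|u\|_0$, and $e_i$ is a standard basis vector.
- $F(u)=f(\Phi u)$ is the objective as a function of the coefficients.
- $K=\{\Phi u:\|u\|_1\le1\}$, and $\bar\sigma_N=N^{-1}\max_{1\le n\le N}n\sigma_n$.
- $\omega=6\ln D$, $q=2\ln D$, and $\psi(\theta)=\frac12\|\theta\|_q^2$.
- $T$ bounds the number of gradient calls. The number of updates is at most $N=kT$, where $k\ge1$ is an integer.

### 3.2 CER as a one-atom update

In coefficients, the regularized update minimizes $\langle g,v\rangle+\|v\|_1^2/(2\eta)$. By Hölder's inequality, a minimizer is

$$v=-\eta g^ie_i,\qquad i\in\operatorname*{argmax}_l|g^l|.\tag{4}$$

For step functions we have $\Phi=d^{-1/2}Q^{-1}$. Hence (4) is (2) after a change of variables and a rescaling of $\eta$.

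### 3.3 Sparse updates with a nested linear coupling strategy

**Definition 1.** An *$(n,s)$-sparsifier* maps each $u\in\mathbb R^D$ to a random $\tilde u$ such that

$$\|\tilde u\|_0\le n,\qquad\|\tilde u\|_1\le\|u\|_1,\qquad\mathbb E\tilde u=u,\qquad\mathbb E\|\Phi(\tilde u-u)\|_2^2\le s^2\|u\|_1^2.$$

Algorithm 1 has levels $0,\dots,J$. Level $0$ is the CER update. Level $j$ runs $m$ iterations of linear coupling, with level $j-1$ in place of the gradient step. It acts as a proximal step of size

$$A_j=\eta\left(\frac{m(m+1)}{8\omega}\right)^j.$$

**Algorithm 1** Nested linear coupling with one-atom updates

*Procedure* $\mathrm{Step}_0(c)$. Request a stochastic gradient at the shared model $\Phi c$, and multiply it by $\Phi^\top$ to obtain $g$. Return $(v,g)$, with $v$ given by (4).

*Procedure* $\mathrm{Step}_j(c)$ for $j\ge1$. The shared model equals $\Phi c$ on entry and on exit.

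1. Set $y_0=\theta_0=0$, $a_t=tA_{j-1}/(4\omega)$, and $S_t=a_1+\dots+a_t$. Thus $S_m=A_j$.
2. For $t=1,\dots,m$:
   - Set $z_t=\nabla\psi(\theta_{t-1})$ and $u_t=(S_{t-1}y_{t-1}+a_tz_t)/S_t$.
   - Sparsify $u_t$ to a vector $\tilde u_t$ with at most $n_j$ nonzero entries.
   - Add $\Phi\tilde u_t$ to the shared model, one atom at a time.
   - Compute $(v_t,g_t)=\mathrm{Step}_{j-1}(c+\tilde u_t)$.
   - Subtract $\Phi\tilde u_t$ from the shared model, one atom at a time.
   - Set $y_t=\tilde u_t+v_t$ and $\theta_t=\theta_{t-1}-a_tg_t$.
3. Return $(y_m,\,-\theta_m/S_m)$.

*Main program.* Compute $(v,g)=\mathrm{Step}_J(0)$, and add $\Phi v$ to the shared model.

The intuition is that each level sparsifies only its displacement from the center of its caller, and needs only a relative accuracy. For step functions, level $j$ needs roughly $m^j$ atoms and is executed $m^{J-j}$ times. Every level then costs roughly $m^J$ updates, while the final error is roughly $1/A_J\approx m^{-2J}$.

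## 4 EFFICIENT METHODS TO SPARSIFY $u_t$

### 4.1 Sparsifier for step functions

Treat the positive and negative parts of $u$ independently. For a part of mass $a$, lay its entries in their natural order along an interval of length $a$. Cut the interval into $h=\lfloor n/2\rfloor$ equal pieces, and draw an independent uniform point from each. For every point, give weight $a/h$ to the entry it hits.

For $n=1$, return $\|u\|_1\operatorname{sign}(u^i)e_i$ with probability $|u^i|/\|u\|_1$. This is a $(1,1)$-sparsifier for every dictionary.

**Lemma 1.** *For step functions, or any subset of them, this procedure is an $(n,2/n)$-sparsifier. It takes $O(D+n)$ operations.*

### 4.2 Sparsifier for a general dictionary

The approximants in (3) may be biased, have huge coefficients, or be hard to find. All three defects can be removed at a logarithmic cost.

**Lemma 2.** *For every dictionary and every $n\le N$, there is a polynomial-time $(n,s)$-sparsifier with*

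$$ns\le128\,\omega^{3/2}\max\{1,N\bar\sigma_N\}.$$

The procedure repeatedly halves the support while preserving the leading singular directions of the atoms in use.

## 5 CONVERGENCE RATE

### 5.1 Assumptions

**Assumption 1.** *The function $f$ is convex, and $\nabla f$ is $L$-Lipschitz in the Euclidean norm.*

**Assumption 2.** *Conditionally on the past, a gradient call at $x$ returns a vector with mean $\nabla f(x)$ and mean squared Euclidean error at most $\nu^2$.*

Only the average over the workers matters, so their data may differ arbitrarily. Averaging $W$ independent estimates of variance $G$ gives $\nu^2=G/W$. The $\ell_1$-smoothness assumed in [28], with constant $L_1$, implies Euclidean smoothness with $L=dL_1$.

### 5.2 Useful lemmas

**Lemma 3.** *For all $\theta,h\in\mathbb R^D$, we have $\psi(\theta)\ge\frac12\|\theta\|_\infty^2$, $\|\nabla\psi(\theta)\|_1\le e\|\theta\|_\infty$, and*

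$$\psi(\theta+h)\le\psi(\theta)+\langle\nabla\psi(\theta),h\rangle+\frac\omega2\|h\|_\infty^2.$$

This follows from $D^{2/q}=e$ and two standard facts. The function $\psi$ is $(q-1)$-smooth in $\ell_q$ for $q\ge2$ [2], and $\|\nabla\psi(\theta)\|_{q/(q-1)}=\|\theta\|_q$.

Fix an integer $m\ge32\omega$.

**Definition 2.** A randomized procedure $c\mapsto(v,g)$ is an *$(A,\delta)$-step* if, for all fixed $c,w\in\mathbb R^D$,

$$\mathbb E\left[F(c+v)+\frac A2\|g\|_\infty^2+\frac{\|v\|_1^2}{10mA}\right]\le F(c+w)-\langle\mathbb Eg,w\rangle+\delta.\tag{5}$$

Since $-\langle g,w\rangle\le\frac A2\|g\|_\infty^2+\|w\|_1^2/(2A)$, such a step satisfies

$$\mathbb EF(c+v)\le F(c+w)+\frac{\|w\|_1^2}{2A}+\delta.\tag{6}$$

**Lemma 4.** *If $\eta\le1/(4L)$, then $\mathrm{Step}_0$ is an $(\eta,2\eta\nu^2)$-step.*

**Lemma 5.** *Suppose that $\mathrm{Step}_{j-1}$ is an $(A_{j-1},\delta)$-step, and that level $j$ uses an $(n_j,s)$-sparsifier with*

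$$5m^2Ls^2A_j\le1.\tag{7}$$

*Then $\mathrm{Step}_j$ is an $(A_j,m\delta)$-step.*

In particular, sparsification contributes nothing to the additive error.

### 5.3 Accelerated convergence rate

Given $T$, $k$ and a radius $R>0$, set

$$m=\left\lceil32\,\omega\,e^{\sqrt{\ln T\ln\omega}}\right\rceil,\qquad n_j=km^{j-1},\qquad\frac1\eta=5m^8L(1+T^2\bar\sigma_N^2)+\frac{\nu T^{3/2}}R.\tag{8}$$

Let $J\ge0$ be the largest integer with $(2J+1)m^J\le T$. Any upper bound may replace $\bar\sigma_N$ here and in the theorem.

**Theorem 1.** *Under Assumptions 1 and 2, run Algorithm 1 with the parameters (8) and the sparsifiers of Section 4. It makes at most $T$ gradient calls and at most $N=kT$ updates. For every $x\in RK$, its output satisfies*

$$\mathbb Ef(x_N)-f(x)\le m^{16}\left[LR^2\left(\bar\sigma_N^2+\frac1{T^2}\right)+\frac{\nu R}{\sqrt T}\right].$$

*If $\ln D=T^{o(1)}$, then $m^{16}=T^{o(1)}$. If $\nu=0$, the method does not depend on $R$.*

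**Corollary 1.** *Let $d,N\ge3$, and let $f$ have a minimizer $x_*$ with $\sqrt d\,\|Qx_*\|_1\le R$. With at most $N$ one-jump updates and $N$ gradient calls, one obtains*

$$\mathbb Ef(x_N)-f(x_*)\le e^{C\sqrt{\ln N\ln\ln N}}\left(\frac{LR^2}{N^2}+\frac{\nu R}{\sqrt N}\right),$$

*where $C$ is an absolute constant.*

**Remark 1.** In this class $\|x_*\|_2$ can be as large as $R$. The expression in parentheses is therefore the guarantee that dense accelerated stochastic gradient descent [14] gives on the class. Our optimality claims concern updates. Dense methods may exploit a small feasible set to save gradient calls, as in [4].

**Remark 2.** Suppose that $\nu=0$ and $\sigma_n=O(n^{-\alpha})$ for a fixed $\alpha\in[1/2,1)$. Then the overhead can be made polylogarithmic.

Take $m=\lceil(32\omega)^{1/(1-\alpha)}\rceil$, $\mu=m(m+1)/(8\omega)$, and $n_j=\lceil\mu^{j/(2\alpha)}\rceil$. Lemma 2 with $N=n_j$ shows that (7) holds for some $\eta=1/(L\,\mathrm{polylog}\,D)$. Since $\mu^{1/(2\alpha)}\ge2m$, the update counts $2n_jm^{J-j+1}$ sum to $O(m\mu^{J/(2\alpha)})$. By (6), the error is at most $\mathrm{polylog}(D)\,LR^2N^{-2\alpha}$.

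**Remark 3.** Known approximation bounds now give rates for stagewise boosting. Normalize the weak learners by $d^{-1/2}$, use exact gradients, and suppose that $\ln d=N^{o(1)}$.

- Indicators of axis-parallel boxes in a fixed dimension have $\sigma_n\le n^{-1}\mathrm{polylog}\,n$, by the discrepancy bounds for orthants [21]. The error is at most $N^{-2+o(1)}$.
- Indicator classes of fixed VC dimension $p$ have $\sigma_n=O(n^{-1/2-1/(2p)})$ [10, 19]. The error is at most $N^{-1-1/p+o(1)}$.

### 5.4 Lower bounds

Let $\mathcal E_N$ be the minimax expected error of randomized one-atom methods with $N$ updates. The objectives are the $1$-smooth convex functions with a minimizer in $K$. A method may see the exact value and gradient at every iterate.

**Theorem 2.** *For every dictionary, $\mathcal E_N\ge\sigma_N^2/2$. Consequently, if $\ln D=N^{o(1)}$ and $\sigma_n\asymp n^{-\alpha}$ for $n\le N$ with $\alpha\le1$, then*

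$$\mathcal E_N=N^{-2\alpha+o(1)}.$$

*For step functions, $\mathcal E_N=N^{-2+o(1)}$ uniformly over $d\ge2N+2$.*

This lower bound holds for every algorithm whose output has $N$ atoms. In this range, unlimited dense queries and free refitting cannot improve the exponent. For much faster decay, the restriction to a sparse path does have a cost.

**Theorem 3.** *Fix $\alpha>3/2$, and let $\phi_i=i^{1/2-\alpha}e_i$ for $1\le i\le d$, where $d\ge N$. Then $\sigma_N^2=O(N^{-2\alpha})$, but for all large $N$,*

$$\mathcal E_N\ge c_\alpha\,N^{-(6\alpha+3)/4}(\ln N)^{(3-2\alpha)/4}$$

*with $c_\alpha>0$. Here $(6\alpha+3)/4<2\alpha$.*

## 6 CODING STRATEGY

An update consists of one scalar and an index of $\lceil\log_2D\rceil$ bits. We treat scalars as real numbers and do not analyze finite precision. Algorithm 1 allows two further savings.

- **Stack coding.** Displacements are removed in the reverse order of their insertion. A worker that keeps them on a stack needs only one control symbol for each removal.
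- **Shared heights.** For step functions, all sampled atoms of one sign have the same weight. A displacement $\tilde u_t$ is thus described by two scalars and at most $n_j$ indices. The proof of Corollary 1 uses at most $N^2$ jump positions, so an index takes $O(\log N)$ bits in every dimension.

## 7 CONCLUSION

Nesting linear coupling around the CER update gives the optimal exponent for optimization with one-jump updates. The same method reaches the best $N$-term approximation rate for dictionaries of size $\exp(N^{o(1)})$ with approximation exponent at most $1$. Above $3/2$, no method does so for all dictionaries. We have not determined where between $1$ and $3/2$ the transition occurs. The factor $m^{16}$ is large at practical scales, and whether it can be made polylogarithmic for step functions also remains open.

---

**Proof to Lemma 1:**

The first three properties of Definition 1 hold by construction. Let $n\ge2$. The $l$-th entry of $\Phi u$ is $d^{-1/2}\sum_{i\ge l}u^i$.

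Consider a part of mass $a$. At most one of its $h$ pieces meets both $\{i\ge l\}$ and $\{i<l\}$ in positive length. Only that piece contributes randomness to the sum, whose variance is therefore at most $a^2/(4h^2)$. Adding the two independent parts and summing over $l$ gives

$$\mathbb E\|\Phi(\tilde u-u)\|_2^2\le\frac{\|u\|_1^2}{4h^2}.$$

Since $h\ge n/3$, the claim follows. □

**Proof to Lemma 2:**

If $n<16\omega$, use the $(1,1)$-sparsifier. Otherwise put $p=\lfloor n/(16\omega)\rfloor\ge n/(32\omega)$.

*A bound on singular values.* Take any $M$ atoms, and let $\lambda_r$ be the $r$-th largest singular value of their matrix, with zeros appended if necessary. We claim that

$$\lambda_r^2\le2M\sigma_p^2\qquad\text{whenever }r\ge2\omega p.\tag{9}$$

Assume $\lambda_r>0$. The unit $\ell_1$ ball of $\mathbb R^M$ contains the Euclidean ball of radius $M^{-1/2}$. Hence $K$ contains the ball of radius $\lambda_r/\sqrt M$ in some $r$-dimensional subspace $V$.

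Let $\gamma$ be a standard Gaussian vector in $V$. There are at most $D^p$ subspaces $H$ spanned by $p$ atoms. The orthogonal projection onto each satisfies $\mathbb E\exp(\|P_H\gamma\|_2^2/4)\le2^{p/2}$. By Jensen's inequality,

$$\mathbb E\max_H\|P_H\gamma\|_2^2\le4\ln(D^p2^{p/2})\le\omega p\le\tfrac12\mathbb E\|\gamma\|_2^2.$$

Some nonzero $\gamma\in V$ therefore has squared distance at least $\|\gamma\|_2^2/2$ from every $H$. Scaling it to length $\lambda_r/\sqrt M$ proves (9).

*Halving the support.* After scaling and changing the signs of atoms, assume $u\ge0$ and $\|u\|_1=1$. Suppose its support has size $M>n$, and work on that support. Put $r=\lfloor M/4\rfloor\ge2\omega p$. Consider the polytope of vectors $u'$ satisfying the following conditions.

- If $u^i>4/M$, then $u'^i=u^i$. Otherwise $0\le u'^i\le4/M$.
- The entries of $u'$ sum to $1$.
- The vector $u'-u$ is orthogonal to the top $r-1$ right singular vectors of the $M$ atoms.

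This polytope contains $u$, so we may draw a random vertex $u'$ with mean $u$. To do so in polynomial time, take a line through the current point within its minimal face. Move to one of the two ends of the feasible segment, with probabilities that preserve the mean, and repeat.

Apart from the fixed entries there are $r$ equality constraints. A vertex thus has at most $r$ entries in $(0,4/M)$. At most $M/4$ entries are at least $4/M$, so $\|u'\|_0\le M/2$. Moreover,

$$\|\Phi(u'-u)\|_2^2\le\lambda_r^2\,\|u'-u\|_\infty\|u'-u\|_1\le\frac{8\lambda_r^2}M\le16\sigma_p^2.$$

Repeat until the support has size at most $n$. This takes at most $\log_2D\le\omega$ stages. The increments are martingale differences, so their variances add. We obtain $s=4\sqrt\omega\,\sigma_p$, and $ns\le128\,\omega^{3/2}p\,\sigma_p$. □

**Proof to Lemma 4:**

By (4), $\langle g,v\rangle=-\eta\|g\|_\infty^2$ and $\|v\|_1=\eta\|g\|_\infty$. Put $b=\|g-\nabla F(c)\|_\infty$. The atoms have norm at most $1$, so $\mathbb Eb^2\le\nu^2$. We have

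$$\begin{aligned}
F(c+v)&\overset{①}{\le}F(c)+\langle\nabla F(c),v\rangle+\frac L2\|v\|_1^2\\
&\overset{②}{\le}F(c)-\eta\|g\|_\infty^2+\eta b\|g\|_\infty+\frac\eta8\|g\|_\infty^2\\
&\overset{③}{\le}F(c)-\frac\eta2\|g\|_\infty^2-\frac{\|v\|_1^2}{4\eta}+2\eta b^2.
\end{aligned}$$

Here ① uses smoothness and $\|\Phi v\|_2\le\|v\|_1$, ② uses $\eta L\le1/4$, and ③ uses $b\|g\|_\infty\le\|g\|_\infty^2/8+2b^2$.

Convexity gives $F(c)\le F(c+w)-\langle\mathbb Eg,w\rangle$. Taking expectations and using $10m\ge4$ proves (5). □

**Proof to Lemma 5:**

The outputs of level $0$ have second moments $O(1+\|c\|_1^2)$. Lemma 3 and Definition 1 carry this property to every level, so all expectations below are finite.

Write $A=A_{j-1}$, and fix $c$ and $w$. The weights satisfy

$$a_t^2\le\frac{AS_t}{2\omega},\qquad A=\frac{8\omega S_m}{m(m+1)}.\tag{10}$$

*One iteration.* Put $\xi_t=\tilde u_t-u_t$ and $w_t=(S_{t-1}y_{t-1}+a_tw)/S_t$. Condition on the past and on $\tilde u_t$. Apply (5) at the center $c+\tilde u_t$, with $(a_t/S_t)(w-z_t)$ in place of $w$. The comparison point is then $c+w_t+\xi_t$, and

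$$\begin{aligned}
&S_t\,\mathbb E\left[F(c+y_t)+\frac A2\|g_t\|_\infty^2+\frac{\|v_t\|_1^2}{10mA}\right]\\
&\le\mathbb E\big[S_tF(c+w_t+\xi_t)+a_t\langle g_t,z_t-w\rangle\big]+S_t\delta\\
&\overset{①}{\le}\mathbb E\left[S_tF(c+w_t)+\frac{Ls^2}2S_t\|u_t\|_1^2+a_t\langle g_t,z_t-w\rangle\right]+S_t\delta\\
&\overset{②}{\le}\mathbb E\left[S_{t-1}F(c+y_{t-1})+a_tF(c+w)+\frac{Ls^2}2S_t\|u_t\|_1^2+a_t\langle g_t,z_t-w\rangle\right]+S_t\delta.
\end{aligned}\tag{11}$$

Step ① uses smoothness and the fact that $w_t$ is determined before the centered vector $\xi_t$ is drawn. Step ② uses convexity. No independence between $g_t$ and $\xi_t$ is needed.

*Summation.* Let $(v,g)=(y_m,-\theta_m/S_m)$ be the output. Lemma 3 and (10) give

$$\sum_ta_t\langle g_t,z_t\rangle\le-\psi(\theta_m)+\frac\omega2\sum_ta_t^2\|g_t\|_\infty^2\le-\frac{S_m^2}2\|g\|_\infty^2+\frac A4\sum_tS_t\|g_t\|_\infty^2.$$

Define

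$$X=\frac A4\sum_tS_t\|g_t\|_\infty^2,\qquad Y=\frac1{10mA}\sum_tS_t\|v_t\|_1^2.$$

Summing (11), and using $\sum_ta_tg_t=S_mg$, yields

$$\begin{aligned}
&\mathbb E\left[S_mF(c+v)+\frac{S_m^2}2\|g\|_\infty^2+X+Y\right]\\
&\qquad\le S_m\big(F(c+w)-\langle\mathbb Eg,w\rangle+m\delta\big)+\frac{Ls^2}2\,\mathbb E\sum_tS_t\|u_t\|_1^2.
\end{aligned}\tag{12}$$

*Size of the displacements.* Let $Z=\max_t\|z_t\|_1$. By Lemma 3, Cauchy–Schwarz, (10) and $\omega\ge6$,

$$Z^2\le e^2m\sum_ta_t^2\|g_t\|_\infty^2\le\frac{2e^2m}\omega X\le\frac52mX.$$

The sparsifier does not increase the $\ell_1$ norm. Hence

$$\|y_t\|_1\le\|u_t\|_1+\|v_t\|_1,\qquad S_t\|u_t\|_1\le S_{t-1}\|y_{t-1}\|_1+a_tZ.$$

By induction, both $S_t\|u_t\|_1$ and $S_t\|y_t\|_1$ are at most $S_tZ+\sum_{r\le t}S_r\|v_r\|_1$. Cauchy–Schwarz bounds the square of the last sum by $mS_t\cdot10mAY$. Therefore

$$\begin{aligned}
S_t\max\{\|u_t\|_1^2,\|y_t\|_1^2\}&\le2S_tZ^2+20m^2AY\\
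&\overset{③}{\le}S_m(5mX+160\,\omega Y)\overset{④}{\le}5mS_m(X+Y),
\end{aligned}\tag{13}$$

where ③ uses (10) and ④ uses $m\ge32\omega$.

By (13) and (7), the last term of (12) is at most $\frac12\mathbb E(X+Y)$. By (13) at $t=m$, the remaining half of $X+Y$ is at least $\|v\|_1^2/(10m)$. Dividing (12) by $S_m=A_j$ proves (5) with parameters $(A_j,m\delta)$. □

**Proof to Theorem 1:**

*Cost.* There are $m^J\le T$ gradient calls. Level $j$ performs $m^{J-j+1}$ iterations in total, each with at most $2n_j$ updates. It thus uses at most $2km^J$ updates. The final vector has at most $1+\sum_jn_j\le km^J$ nonzero entries. The total is at most $(2J+1)km^J\le N$.

*Induction over the levels.* By Section 4 and $m\ge32\omega$, the sparsifier at level $j$ satisfies $n_js_j\le m^2\max\{1,N\bar\sigma_N\}$. Since $A_j\le\eta m^{2j}$,

$$5m^2Ls_j^2A_j\le5m^8L\eta\,\frac{\max\{1,N^2\bar\sigma_N^2\}}{k^2}\le5m^8L\eta(1+T^2\bar\sigma_N^2)\le1.$$

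Also $\eta\le1/(4L)$. By Lemmas 4 and 5, $\mathrm{Step}_J$ is an $(A_J,2\eta\nu^2m^J)$-step.

*The rate.* From $m^J\le T$ we get $J\le\sqrt{\ln T/\ln\omega}$. Hence $(8\omega)^J\le\omega^{3J}\le m^3$ and $2J+3\le m$. Maximality of $J$ gives $T<(2J+3)m^{J+1}\le m^{J+2}$. Thus

$$A_J\ge\frac{\eta m^{2J}}{(8\omega)^J}\ge\frac{\eta T^2}{m^7}.$$

Write $x=\Phi w$ with $\|w\|_1\le R$. By (6) and (8),

$$\mathbb Ef(x_N)-f(x)\le\frac{m^7R^2}{2\eta T^2}+2\eta\nu^2T\le\frac52m^{15}LR^2\left(\frac1{T^2}+\bar\sigma_N^2\right)+\left(\frac{m^7}2+2\right)\frac{\nu R}{\sqrt T}.\qquad□$$

**Proof to Corollary 1:**

Put $b=\lceil d/N^2\rceil$. Keep $\phi_d$ and the atoms whose indices are multiples of $b$. This leaves between $3$ and $N^2$ atoms. Each discarded atom is within $\sqrt{(b-1)/d}\le1/N$ of the next retained one.

Moving the coefficients of $x_*$ to these atoms gives a point $x$ with coefficient $\ell_1$ norm at most $R$ and $\|x-x_*\|_2\le R/N$. Since $\nabla f(x_*)=0$, we have $f(x)-f(x_*)\le LR^2/(2N^2)$.

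Lemma 1 gives $\bar\sigma_N\le2/N$ for the retained dictionary. Apply Theorem 1 with $k=1$ and $\omega\le12\ln N$. □

**Proof to Theorem 2:**

Take $f(x)=\frac12\|x-\Phi u\|_2^2$, where $u$ attains the maximum in (3). Every output with at most $N$ atoms has error at least $\sigma_N^2/2$. Under the stated decay, $\bar\sigma_N=O(N^{-\alpha})$, so Theorem 1 with $k=1$ gives the matching upper bound.

For step functions take $u=(1/d,\dots,1/d)$. The entries of $\Phi u$ form an arithmetic progression with spacing $d^{-3/2}$. A combination of $N$ atoms is constant on each of at most $N+1$ intervals, whose lengths $l_i$ sum to $d$. Its squared distance from $\Phi u$ is at least

$$\frac1{12d^3}\sum_i(l_i^3-l_i)\ge\frac1{12}\left(\frac1{(N+1)^2}-\frac1{d^2}\right)\ge\frac1{16(N+1)^2}.$$

Corollary 1 gives the upper bound. □

**Proof to Theorem 3:**

Keeping the first $p$ coefficients and the $p$ largest remaining ones shows that $\sigma_{2p}\le p^{1/2-\alpha}p^{-1/2}=p^{-\alpha}$.

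Let $n=\lceil C(N^3\ln N)^{1/4}\rceil$ for a large absolute constant $C$. For large $N$ we have $n\le N$. Our function depends only on the first $n$ coordinates, so we regard the iterates as points of $\mathbb R^n$. In these coordinates, $K$ contains the ball of radius $r=n^{-\alpha}$. Unmarked norms below are Euclidean.

*A subspace far from sparse vectors.* By Kashin's theorem [12], there are an absolute $c\in(0,1]$ and a subspace $V\subset\mathbb R^n$ of dimension at least $n/2$ on which $\|x\|_1\ge c\sqrt n\|x\|$. Let $P$ project onto $V^\perp$, and put $c_0=c^2/4$. If $\|z\|_0\le c_0n$, then applying this inequality to $z-Pz$ gives $c(\|z\|-\|Pz\|)\le\sqrt{c_0}\|z\|+\|Pz\|$. Hence

$$\|Pz\|\ge c_0\|z\|\qquad\text{whenever }\|z\|_0\le c_0n.\tag{14}$$

*The function.* Set

$$B=\left\lceil\frac N{c_0n}\right\rceil+2,\qquad\Delta=\frac r{8B^{3/2}},\qquad\rho=\frac{c_0\Delta}{16},\qquad\beta=\frac\rho{2B\Delta},\qquad\zeta=\frac\rho8.$$

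Draw independent uniform unit vectors $b_1,\dots,b_B$ in $V$. For $0\le j\le B$, define

$$h_j(x)=\max\Big\{\|Px\|-\rho,\ \ \|x\|-2r,\ \ \max_{1\le l\le j}\beta\big(\langle b_l,x\rangle-l\Delta\big)\Big\},$$

$$f_j(x)=\min_y\Big\{\zeta h_j(y)+\tfrac12\|y-x\|^2\Big\}.$$

Put $h=h_B$ and $f=f_B$. Each $h_j$ is convex and $1$-Lipschitz. Its Moreau envelope $f_j$ is convex and $1$-smooth, and the minimizing $y$ lies within $\zeta$ of $x$. The value and gradient of $f_j$ at $x$ therefore depend only on $h_j$ in that ball.

*A likely event.* Fix the randomness of the method. Let $x_t^{(j)}$ be its iterates on $f_{j-1}$. These are independent of $b_j,\dots,b_B$. Consider the event that

- $|\langle b_j,b_l\rangle|\le1/(2B)$ for all $j\ne l$, and
- $|\langle b_l,x_t^{(j)}\rangle|\le\Delta/8$ whenever $l\ge j$, $t\le N$ and $\|x_t^{(j)}\|\le3r$.

For fixed $x\neq0$, we have $\Pr(|\langle b_l,x\rangle|>\epsilon\|x\|)\le2e^{-\epsilon^2n/4}$. A union bound shows that the event fails with probability at most $2B^2(N+2)e^{-c'n/B^3}$, where $c'>0$ is absolute. This is below $1/2$ when $C$ is large. Assume from now on that the event holds.

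The point $x_*=-\frac r{2\sqrt B}\sum_lb_l$ lies in $V$ and has norm at most $r$. It satisfies $\langle b_l,x_*\rangle\le-2B\Delta$ for every $l$. Hence $h(x_*)=-\rho=\min h$. So $x_*\in K$ minimizes $f$, and $f(x_*)=-\zeta\rho$.

*Each new direction costs many updates.* Let $x_t$ be the iterates on $f$. Let $\tau_j$ be the first $t\le N$ at which $h$ and $h_{j-1}$ differ somewhere within distance $\zeta$ of $x_t$, with $\tau_j=\infty$ if there is none. Then $\tau_{j-1}\le\tau_j$, and $x_t=x_t^{(j)}$ for $t\le\min\{\tau_j,N\}$.

Suppose $\tau_j$ is finite, and write $x=x_{\tau_j}$. For some $y$ within $\zeta$ of $x$ and some $l\ge j$, we have $h(y)=\beta(\langle b_l,y\rangle-l\Delta)$. Then $\|y\|-2r\le\beta\|y\|$ with $\beta\le1/32$, which forces $\|x\|\le3r$. The event now gives

$$|\langle b_j,x\rangle|\le\Delta/8,\qquad h(y)\le\beta(\Delta/4-j\Delta)<0.$$

The other terms in the maximum defining $h(y)$ obey the same upper bound. Thus

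$$\|Px\|\le2\rho,\qquad\text{and}\qquad\langle b_{j-1},x\rangle\le-5\Delta/8\quad\text{if }j\ge2.$$

For $j\ge2$, the difference $z=x_{\tau_j}-x_{\tau_{j-1}}$ therefore has $\|z\|\ge\Delta/2$ and $\|Pz\|\le4\rho<c_0\|z\|$. By (14), it has more than $c_0n$ nonzero entries. Each update changes one coordinate, so $\tau_j-\tau_{j-1}>c_0n$.

*The final error.* Since $(B-1)c_0n>N$, we conclude that $\tau_B=\infty$ and $x_N=x_N^{(B)}$. Let $y$ be within $\zeta$ of $x_N$. If $\|x_N\|>3r$, then $h(y)\ge0$. Otherwise $h(y)\ge-\beta(B+1/4)\Delta\ge-3\rho/4$. In both cases,

$$f(x_N)-f(x_*)\ge\frac{\zeta\rho}4=\frac{\rho^2}{32}.$$

Now average over the randomness of the method and over the vectors $b_l$. Some fixed $f$ with a minimizer in $K$ has expected error at least $\rho^2/64$. This is of order $r^2B^{-3}\asymp n^{3-2\alpha}N^{-3}$, and substituting $n$ gives the stated bound. □

## REFERENCES

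[1] Z. Allen-Zhu and L. Orecchia. 2017. Linear Coupling: An Ultimate Unification of Gradient and Mirror Descent. In *ITCS*.

[2] K. Ball, E. Carlen, and E. Lieb. 1994. Sharp Uniform Convexity and Smoothness Inequalities for Trace Norms. *Inventiones Mathematicae* 115.

[3] J. Beck and T. Fiala. 1981. "Integer-Making" Theorems. *Discrete Applied Mathematics* 3.

[4] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. 2026. The First-Order Oracle Complexity of Lipschitz Convex Optimization in Nondual Settings. arXiv:2609.20687.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. 2020. Acceleration with a Ball Optimization Oracle. In *NeurIPS*.

[6] B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor. 2022. Fast Stochastic Composite Minimization and an Accelerated Frank-Wolfe Algorithm under Parallelization. In *NeurIPS*.

[7] J. Friedman. 2001. Greedy Function Approximation: A Gradient Boosting Machine. *Annals of Statistics* 29.

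[8] D. Garber. 2025. First-Order Sparse Convex Optimization: Better Rates with Sparse Updates. arXiv:2506.19075.

[9] D. Garber. 2026. Complexities of Weak Proximal Oracle Methods for Composite Convex Optimization. arXiv:2609.24423.

[10] D. Haussler. 1995. Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension. *Journal of Combinatorial Theory, Series A* 69.

[11] M. Jaggi. 2013. Revisiting Frank-Wolfe: Projection-Free Sparse Convex Optimization. In *ICML*.

[12] B. Kashin. 1977. Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41.

[13] J. Klusowski and J. Siegel. 2025. Sharp Convergence Rates for Matching Pursuit. *IEEE Transactions on Information Theory*.

[14] G. Lan. 2012. An Optimal Method for Stochastic Composite Optimization. *Mathematical Programming* 133.

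[15] K. G. Larsen. 2019. Constructive Discrepancy Minimization with Hereditary L2 Guarantees. In *STACS*.

[16] H. Lin, J. Mairal, and Z. Harchaoui. 2015. A Universal Catalyst for First-Order Optimization. In *NIPS*.

[17] F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. Stich, and M. Jaggi. 2018. On Matching Pursuit and Coordinate Descent. In *ICML*.

[18] H. Lu, S. P. Karimireddy, N. Ponomareva, and V. Mirrokni. 2020. Accelerating Gradient Boosting Machines. In *AISTATS*.

[19] Y. Makovoz. 1996. Random Approximants and Neural Networks. *Journal of Approximation Theory* 85.

[20] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. 2022. Efficient Convex Optimization Requires Superlinear Memory. In *COLT*.

[21] J. Matoušek. 1999. *Geometric Discrepancy*. Springer.

[22] R. Monteiro and B. Svaiter. 2013. An Accelerated Hybrid Proximal Extragradient Method for Convex Optimization and Its Implications to Second-Order Methods. *SIAM Journal on Optimization* 23.

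[23] A. Nemirovski and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[24] J. Siegel and J. Xu. 2022. Optimal Convergence Rates for the Orthogonal Greedy Algorithm. *IEEE Transactions on Information Theory* 68.

[25] C. Song, S. Cui, Y. Jiang, and S.-T. Xia. 2017. Accelerated Stochastic Greedy Coordinate Descent by Soft Thresholding Projection onto Simplex. In *NIPS*.

[26] D. Spielman and S.-H. Teng. 2014. Nearly Linear Time Algorithms for Preconditioning and Solving Symmetric, Diagonally Dominant Linear Systems. *SIAM Journal on Matrix Analysis and Applications* 35.

[27] V. Temlyakov. 2014. Greedy Expansions in Convex Optimization. *Proceedings of the Steklov Institute of Mathematics* 284.

[28] Y. Zhao, Q. Zhao, S. Wang, E. Zhu, X. Liu, L. Luo, and J. Yin. 2020. Distributed Optimization with the Communication Efficient Regularizer. Manuscript.
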